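# LINKAGE MODELS AND THE NUMBER OF HOLES OF PLANAR, LINEARLY ELASTIC ACTUATORS WITH RIGID PORTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topology optimization of flextensional actuators creates holes and tends to produce nearly rigid parts joined by hinges. We compare arbitrary designs with hinged ones, and use the comparison to count the holes that a task requires. The setting is linear isotropic elasticity in a square with $n$ rigid ports on its boundary. For every body with $N$ holes and every $\varepsilon>0$, some planar linkage with at most $C_\varepsilon(N+n)$ elastic hinges reproduces the Steklov–Poincaré operator of the body within the factor $1+\varepsilon$. A linkage with at most $N$ loops does so within a factor polynomial in $N+n$. Conversely, every linkage with $N$ loops is, up to a scalar factor, a limit of bodies with $N$ holes. The constants depend on the Poisson ratio and on the spacing of the ports, but not on the shape. It follows that a multi-actuated tool with $X$ crossing pairs of channels needs at least $c_\eta X-n$ holes to deliver the fraction $\eta\in(0,1)$ of the ideal stroke in every channel. If the metal is stiff enough and each input is next to a clamped port, then $C(X+n)$ holes suffice.

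**Key words.** Steklov–Poincaré operator, topology design, piezoelectric actuator, pseudo-rigid-body model, Airy function, Hardy inequality

**AMS subject classifications.** 74P15, 49Q10, 74B05, 70B15, 05C10

## 1. Introduction

A flextensional actuator converts the expansion of a piezoceramic into a prescribed motion by means of a perforated metal plate. Amigo, Giusti, Novotny, Silva, and Sokołowski [2] design this plate with the topological derivative [22]. Their aim is to obtain complex movements from simple ones, as in the multi-actuated microtools of [9], and they use the derivative to decide where holes are needed and how many. Their computed designs contain hinges, as do those of density methods [21].

Two questions lie behind this work. Does a freely shaped continuum offer more than a hinged mechanism of similar topology? How many holes does a given movement require? Sensitivity analysis is local and answers neither. A count of parameters does not help either, because a single hole already has infinitely many.

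We answer both questions, up to constants, for bodies loaded through rigid ports. Theorem 3.2 replaces an arbitrary body with $N$ holes and $n$ ports by a linkage with $O(N+n)$ hinges, to any fixed relative accuracy and for all loads at once. Cracks, cusps, and features of arbitrarily different sizes are allowed. The number of loops can be kept at most $N$ if a larger distortion is accepted, and Theorem 2.2 is a converse. Thus distributed compliance cannot save a single hole in the realization of an ideal mechanism (Corollary 6.1). Theorem 3.3 shows that the number of holes of a multi-actuated tool is governed by the number of crossings of its channels.

Earlier realizability results put no bound on the topology. This holds for the closure of the elasticity functionals in three dimensions [8], for spring networks, including planar ones [19, 13], and for mixtures of a solid with void [18, 4]. Pseudo-rigid-body models [15] and network approximations of continua [5] are derived for special geometries or in asymptotic regimes. For scalar resistor networks in a disc, the size of a minimal network is determined by its response [12]. For planar graphs there are planar $(1+\varepsilon)$-approximations of almost linear size that preserve terminal distances [11]. We know of no earlier reduction of an elastic continuum that is uniform in the shape and linear in the number of holes, and of no lower bound such as Theorem 3.3(a).

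Several ideas in the proofs are borrowed. Airy functions on rough plane domains were used in [10]. Our Hardy inequality follows the maximal function argument of [14], and the local approximation spaces are of the kind used in [3]. The condensation step is a form of the region decomposition of [1]. Bounding communication across a cut is the method of [16] for planar circuits. We also use the theorem of Marcus, Spielman, and Srivastava [17] and that of Okamura and Seymour [20]. The main new device is a random family of cuts, called tails, along which the Airy function can be made affine at a small cost.

*Remark 1.1.* Throughout, displacements are infinitesimal, holes are true voids, and the metal is attached to its surroundings through rigid pads. The flexible interface and the weak substitute material of [2] are not treated.

Section 2 introduces bodies and linkages, and section 3 states the design problem and the main results. These are proved in sections 4 and 5. Examples and conclusions follow in sections 6 and 7.

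## 2. Steklov–Poincaré operators of bodies and linkages

### 2.1. The perforated body

Let $D=(0,1)^2$. Distances in the plane are measured in the maximum norm, and $B(x,r)$ is the closed square with center $x$ and side $2r$. The boundary $\partial D$ is divided counterclockwise into nondegenerate arcs $\Gamma_1,S_1,\dots,\Gamma_n,S_n$, where $n\ge2$. The *ports* $\Gamma_i$ are open, the *gaps* $S_i$ are closed, and indices are taken modulo $n$.

A compact set $A$ is *$\kappa$-perfect* if for all $y\in A$ and $0<r\le1$ there is $y'\in A$ with $\kappa r\le|y-y'|\le r$. We fix $\kappa_0>0$ such that $\bigcup_i S_i$ is $\kappa_0$-perfect. Every layout has such a constant. If all $2n$ arcs have equal length, then $\kappa_0=1/16$ works for every $n$.

A *design* is a compact set $K\subset\overline D$, the void, with finitely many components $K_1,\dots,K_{n+N}$, where $K_i\supset S_i$ for $i\le n$. The other $N$ components are the *holes*. The metal occupies $D\setminus K$ and has a constant isotropic Hooke tensor $\mathbb C$. Its Young modulus is one unless stated otherwise.

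For infinitesimal rigid motions $r=(r_1,\dots,r_n)$, the quadratic form of the Steklov–Poincaré operator is

$$\Lambda_K(r)=\inf\Big\{\int_{D\setminus K}\mathbb C\nabla^su\cdot\nabla^su:\ u\in H^1_{\rm loc}(\overline D\setminus K),\ u=r_i\text{ on }\Gamma_i\setminus K\Big\}.\tag{2.1}$$

Let $\rho_p(x)=(p_2-x_2,\,x_1-p_1)$ be the unit rotation about $p$, and let $\mathbb A$ be the space of affine functions on $\mathbb R^2$. We identify a system of forces with the function $f\in\mathbb A$ whose value at $p$ is its moment about $p$. Its work on rigid motions is determined by $\langle f,\rho_p\rangle=f(p)$. On the space $\mathbb F=\{f\in\mathbb A^n:\sum_if_i=0\}$ of balanced loads, the *compliance* is

$$\mathcal C_K(f)=\sup_r\Big\{2\sum_i\langle f_i,r_i\rangle-\Lambda_K(r)\Big\}.$$

This is the inverse of $\Lambda_K$ modulo common rigid motions. Two-sided relative bounds for one form are therefore equivalent to those for the other.

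Call $\psi\in C^\infty(\overline D)$ *admissible* if it equals some $a_\alpha(\psi)\in\mathbb A$ near each $K_\alpha$. Let $\mathcal V_K$ be the closure of the admissible functions in $H^2(D)$. Put

$$\sigma(\psi)=\operatorname{cof}\nabla^2\psi,\qquad E(\psi)=\int_D\mathbb C^{-1}\sigma(\psi)\cdot\sigma(\psi),\qquad f_i(\psi)=a_i(\psi)-a_{i-1}(\psi).$$

The energy $E$ is comparable to $\int_D|\nabla^2\psi|^2$. By the trace theorem on the gaps, $f(\cdot)$ extends continuously to $\mathcal V_K$, and it maps onto $\mathbb F$.

**LEMMA 2.1.** *The form $\mathcal C_K$ is positive definite, and*

$$\mathcal C_K(f)=\min\{E(\psi):\psi\in\mathcal V_K,\ f(\psi)=f\}.\tag{2.2}$$

*Proof.* On $\partial D$, the product of the traction of $\sigma(\psi)$ with $\rho_p$ is the tangential derivative of $\psi(x)+\nabla\psi(x)\cdot(p-x)$. Hence Green's formula gives, for admissible $\psi$ and for $u$ of finite energy in (2.1),

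$$\int_{D\setminus K}\sigma(\psi)\cdot\nabla^su=\sum_i\langle f_i(\psi),r_i\rangle.\tag{2.3}$$

This extends to $\mathcal V_K$ and yields "$\le$" in (2.2).

A minimizer $\psi$ exists by projection in $\mathcal V_K/\mathbb A$. Remove from $\mathbb R^2$ the set $K$ and the rays that issue from all gap points away from the center of $D$. Call the remaining open set $U$, and extend $\epsilon=\mathbb C^{-1}\sigma(\psi)$ to it by zero. A symmetric divergence-free field in $C_c^\infty(U)$ equals $\sigma(\chi)$ for some $\chi\in C_c^\infty(\mathbb R^2)$. This $\chi$ is admissible and $f(\chi)=0$, so the field is orthogonal to $\epsilon$.

By Moreau's theorem [23], a symmetric tensor distribution on an open set that annihilates all such fields is a strain. So $\epsilon=\nabla^su$, and $u\in H^1_{\rm loc}(U)$ by Korn's inequality. In the sector behind $\Gamma_i$, the field $u$ is a rigid motion $r_i$. Now (2.3) gives $\mathcal C_K(f)\ge2E(\psi)-E(\psi)$. Finally, $E(\psi)=0$ forces $f=0$. □

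### 2.2. Linkages

A *linkage* is a finite connected plane multigraph $H\subset\overline D$ that meets $\partial D$ only in $n$ vertices, the *terminals*, one in each gap. Each edge $h$ has two distinct ends, a pivot $p_h\in D$, and a stiffness $k_h>0$.

The components of $D\setminus H$ are rigid links, and each port moves with the adjacent link. The edges are the *hinges*: the relative motion across $h$ must have the form $\theta_h\rho_{p_h}$, and it costs $k_h\theta_h^2$. The drawing only records how the links are arranged. When the pivots are distinct, a homeomorphism of $\overline D$ fixing $\partial D$ makes each edge pass through its pivot. By Euler's formula, the number of independent kinematic *loops* is the number of nonterminal vertices.

Forces transmitted by the hinges are in equilibrium exactly when their oriented sum around each link, port load included, vanishes. They are then differences of values $b_v\in\mathbb A$ attached to the vertices. So the compliance of the linkage is

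$$\mathcal C_H(f)=\min\Big\{\sum_{h=vw}k_h^{-1}\big[(b_v-b_w)(p_h)\big]^2:\ b_i-b_{i-1}=f_i\text{ at the terminals}\Big\}.\tag{2.4}$$

**THEOREM 2.2.** *For every linkage $H$ with $N$ loops there are designs $K^\lambda$ with $N$ holes such that $\lambda\,\mathcal C_{K^\lambda}\to\mathcal C_H$ as $\lambda\to0$.*

*Proof.* See Appendix A. □

Note that $\lambda\,\mathcal C_K$ is the compliance of the design $K$ for the Young modulus $1/\lambda$.

### 2.3. Networks

A *network* consists of finitely many variables with values in $\mathbb A$, among them the terminals $b_1,\dots,b_n$, and finitely many nonnegative quadratic forms. Each form depends on some of the variables and is *invariant*, that is, unchanged when one affine function is added to all of them. The incidence graph of forms and variables is drawn in $D$, possibly with crossings, except that $b_i$ is placed in $S_i$. The compliance is the minimum of the sum of the forms subject to $b_i-b_{i-1}=f_i$.

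We shall use the elementary fact that quadratic penalization of feasible linear constraints converges in finite dimensions, also for semidefinite forms. The next lemma is a counted version, for linkages, of the synthesis results in [19, 13].

**LEMMA 2.3.** *Suppose that each form has at most $k$ variables, and that the numbers of edges and of crossings in the drawing are at most $Y$. Then the compliance is a limit of compliances of linkages with at most $C(k)(Y+n)$ hinges. Every nonnegative quadratic form on $\mathbb F$ is a limit of compliances of linkages with $9(n-1)^2$ loops.*

*Proof.* At each crossing, cut both edges and introduce a copy of each of the two variables beyond the crossing. Tie each copy to its original by a penalty, and regard the sum of the two penalties as one form in four variables. Further copies, tied in the same way, separate consecutive crossings. We may thus assume that there are no crossings.

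Consider a form in the variables $c_1,\dots,c_k$, listed in cyclic order. By invariance take $c_k=0$. Let $m=3(k-1)$. Evaluate each of $c_1,\dots,c_{k-1}$ at three noncollinear points of $D$, and list the results in order as $x_j=\xi_j(c_{i(j)})$, $j\le m$. The form is $|Tx|^2$ for some $m\times m$ matrix $T$. Let $q$ be evaluation at a fourth point of $D$, and put

$$q_{jl}=q+\delta\sum_{j'\le j}T_{lj'}\,\xi_{j'},\qquad 0\le j\le m,\quad1\le l\le m.$$

For small $\delta>0$, each $q_{jl}$ is a multiple of evaluation at a point of $D$ and is proportional to no $\xi_{j'}$.

Replace the form by an $m\times m$ grid of vertices $b_{jl}$. With $b_{j0}=c_{i(j)}$ and $b_{0l}=c_k$, impose by hinges of vanishing stiffness the constraints

$$\xi_j(b_{jl}-b_{j,l-1})=0,\qquad q_{j-1,l}(b_{jl}-b_{j-1,l})=0.$$

They can be solved successively, and they imply $\xi_j(b_{jl})=x_j$ and $q_{ml}(b_{ml})=\delta(Tx)_l$. Join each $b_{ml}$ to $c_k$ by a hinge contributing $\delta^{-2}q_{ml}(b_{ml}-c_k)^2$. These terms add up to $|Tx|^2$.

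The grid is plane, with $c_1,\dots,c_{k-1}$ on its left and $c_k$ on its right, so it can be inserted in place of the form. Make the resulting graph connected by edges with vanishing weights $k_h^{-1}$. The last assertion is the case of a single form in the $n$ terminals. □

## 3. Problem formulation

### 3.1. The mechanical model

Each port is attached to its own exterior device, whose compliance is a nonnegative quadratic form $c_i$ on $\mathbb A$. The device may be a spring, a clamp ($c_i=0$), or a ceramic block with two electrodes that is fixed on part of its boundary. In the last case, elimination of the displacement and the electric potential from the linear piezoelectric equations of [2] leaves the short-circuit compliance $c_i$ and a blocking load proportional to the voltage.

Write $c(f)=\sum_ic_i(f_i)$. The metal and the devices act in parallel, so the assembled tool has the compliance

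$$\mathcal R_K(f)=\min_{w\in\mathbb F}\{\mathcal C_K(w)+c(f-w)\},\qquad f\in\mathbb A^n.\tag{3.1}$$

We define $\mathcal R_H$ in the same way, and use the same symbols for the associated bilinear forms.

### 3.2. The shape functional

A *channel* consists of an input port with a blocking load $f^j$ and an output port with a direction $e^j\in\mathbb A$. Both are also regarded as elements of $\mathbb A^n$. We consider $m$ channels with $2m$ distinct ports, normalized by $c(f^j)=c(e^j)=1$.

When input $j$ alone is driven, the output stroke is $\mathcal R_K(f^j,e^j)$. Up to sign, this is the tracking functional of [2]. Define the *efficiency*

$$\eta_j(K)=2\mathcal R_K(f^j,e^j)=\mathcal R_K(v_+^j)-\mathcal R_K(v_-^j),\qquad v_\pm^j=(f^j\pm e^j)/\sqrt2.\tag{3.2}$$

Since $0\le\mathcal R_K\le c$, we have $\eta_j\le1$. The value $1$ is the ideal stroke.

**PROBLEM 3.1.** *Given $\eta\in(0,1)$, find the least number of holes of a design with $\eta_j(K)\ge\eta$ for all $j$.*

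Two channels *cross* if their ports alternate along $\partial D$. Let $X$ be the number of crossing pairs.

### 3.3. Main results

**THEOREM 3.2.** *Let $K$ be a design with $N$ holes.*

*(a) For every $\varepsilon>0$ there is a linkage with at most $C_\varepsilon(N+n)$ hinges such that*

$$\mathcal C_K\le\mathcal C_H\le(1+\varepsilon)\,\mathcal C_K.$$

*(b) There is a linkage with at most $N$ loops and at most $18(N+n)$ hinges such that*

$$\mathcal C_K\le\mathcal C_H\le C(N+n)^q\,\mathcal C_K.$$

*The constants $C$ and $q$ depend only on $\kappa_0$ and the Poisson ratio, and $C_\varepsilon$ depends in addition on $\varepsilon$.*

**THEOREM 3.3.** *Let $0<\eta<1$.*

*(a) Every design with $\eta_j(K)\ge\eta$ for all $j$ has at least $c_\eta X-n$ holes, whatever the Young modulus and the devices. Here $c_\eta>0$ depends only on $\eta$, $\kappa_0$, and the Poisson ratio.*

*(b) Suppose that each input port is next to a clamped port. For every sufficiently large Young modulus, some design with at most $C(X+n)$ holes has $\eta_j(K)\ge\eta$ for all $j$. Here $C$ is an absolute constant, while the required modulus depends on all the data.*

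## 4. Reduction of a body to a linkage

### 4.1. Preliminaries

We first enlarge isolated clusters of small holes.

**LEMMA 4.1.** *Given $\varepsilon>0$, there is a $\kappa$-perfect design $K'\supset K$ with at most $N$ holes and $\mathcal C_K\le\mathcal C_{K'}\le(1+\varepsilon)\mathcal C_K$. Here $\kappa$ depends only on $\varepsilon$, $\kappa_0$, and the Poisson ratio.*

*Proof.* Let $0<\theta<\kappa_0/2$. Call $(y,r)$ *isolating* if $y\in K$, $0<r\le1$, and $K\cap B(y,3r)\subset B(y,\theta r)$. Since the gaps form a $\kappa_0$-perfect set, $B(y,\theta r)$ then meets no gap. The components that it meets are holes contained in it.

Select isolating pairs $(y_j,r_j)$ successively, with the squares $B(y_j,r_j)$ disjoint and with $r_j$ at least half the supremum of the radii still available. The selection ends after at most $N$ steps. Let $K'$ be the union of $K$ and the rectangles $B(y_j,\theta r_j)\cap\overline D$. Each rectangle replaces at least one hole.

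Put $\kappa=\theta/20$. Suppose that $y\in K'$, $r\le1$, and no $x\in K'$ satisfies $\kappa r\le|x-y|\le r$. The component of $y$ then has diameter at most $\theta r/10$. It contains a point $z\in K$, and $(z,r/4)$ is isolating. So $B(z,r/4)$ meets some $B(y_j,r_j)$ with $r_j\ge r/8$. Then $|z-y_j|\le3r_j$, and hence $z$ lies in the $j$th rectangle. This has diameter at least $\theta r/8$, a contradiction.

Clearly $\mathcal C_K\le\mathcal C_{K'}$. Given $\psi$ admissible for $K$, extend it to $\mathbb R^2$ with a comparable $L^2$ norm of the Hessian. Among the dyadic annuli about $y_j$ between the radii $\theta r_j$ and $r_j$, choose one of least energy. Across it, cut off $\psi$ to the affine function given by Poincaré's inequality on that annulus. The new function is admissible for $K'$, has the same load, and has energy at most $(1+C/\log(1/\theta))E(\psi)$. □

For the rest of section 4 we therefore assume that $K$ is $\kappa$-perfect, with $M\le N+n$ components. None of them is a point. Constants $C$ may depend on $\kappa$ and the Poisson ratio.

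Take $J$ so large that $2^{-J}$ is much smaller than the gaps, the diameters of the components, and their mutual distances. Starting from $\overline D$, divide a closed dyadic square $Q$ into four as long as its concentric triple $3Q$ meets $K$ and its side $\ell_Q$ exceeds $2^{-J}$. The resulting squares are the *cells*, with centers $x_Q$. A cell is *void* if $3Q$ meets $K$, in which case $\ell_Q=2^{-J}$, and *solid* otherwise. With $d=\operatorname{dist}(\cdot,K)$,

$$d\le4\ell_Q\ \text{ on every cell},\qquad d>\ell_Q\ \text{ on every solid cell}.\tag{4.1}$$

The sides of touching cells differ by a factor of at most two. Otherwise the triple of the parent of the smaller cell would lie in the triple of the larger, which is solid. It follows that cells which do not touch are at distance at least half the larger side.

Cells sharing a segment are *neighbors*. Chains and connected families of cells refer to this relation. The cells that meet a compact connected set form a connected family. In particular, the void cells of $K_\alpha$, which are those meeting its closed $2^{-J}$-neighborhood, form a connected family.

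Let $Q^*=\frac98Q\cap D$, and put

$$\|\chi\|_Q^2=\sum_{i=0}^2\ell_Q^{2i-4}\int_{Q^*}|\nabla^i\chi|^2.$$

Take a smooth partition of unity $\varphi_Q$ on $\overline D$, with $\varphi_Q$ supported in the interior of $\frac98Q$ and $|\nabla^i\varphi_Q|\le C\ell_Q^{-i}$ for $i\le2$. For any $w_Q\in H^2(Q^*)$,

$$E\Big(\psi-\sum_Q\varphi_Qw_Q\Big)\le C\sum_Q\|\psi-w_Q\|_Q^2.\tag{4.2}$$

For the energy in one cell, only the cells touching it are needed on the right.

### 4.2. A Hardy inequality

For $\Theta\ge1$, say that $K_\alpha$ is *$\Theta$-close* to $Q$ if

$$\operatorname{dist}(Q,K_\alpha)\le\Theta\ell_Q\quad\text{and}\quad\operatorname{diam}K_\alpha\ge\ell_Q/\Theta.$$

**LEMMA 4.2.** *For each $\Theta\ge1$ there are nonnegative quadratic forms $\mu_Q$ on $\mathcal V_K$ with $\sum_Q\mu_Q\le CE$ such that*

$$\|\psi-a_\alpha(\psi)\|_Q^2\le C\Theta^{18}\mu_Q(\psi)$$

*whenever $K_\alpha$ is $\Theta$-close to $Q$. The constant $C$ does not depend on $\Theta$.*

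*Proof.* Write $\ell=\ell_Q$ and $B_Q=B(x_Q,3\Theta\ell)\cap\overline D$. The rectangle $B_Q$ contains a subcontinuum of $K_\alpha$ whose projection on one of the axes has length at least $\ell/(2\Theta)$. Let a smooth $\chi$ vanish on this subcontinuum. Integration along the other axis bounds the integral of $|\chi|$ over the corresponding strip by $6\Theta\ell\int_{B_Q}|\nabla\chi|$. The strip occupies at least the fraction $1/(12\Theta^2)$ of $B_Q$, so Poincaré's inequality gives

$$\int_{B_Q}|\chi|\le C\Theta^3\ell\int_{B_Q}|\nabla\chi|.$$

For admissible $\psi$, apply this to $\psi-a_\alpha$ and to its first derivatives. By equivalence of norms on $H^2(Q^*)$,

$$\|\psi-a_\alpha\|_Q\le C\|\nabla^2\psi\|_{L^2(Q^*)}+C\Theta^6\ell^{-1}\int_{B_Q}|\nabla^2\psi|.\tag{4.3}$$

In particular, all $a_\alpha$ extend continuously to $\mathcal V_K$, and (4.3) holds there.

Let $m_Q(x)$ be the number of cells $Q'$ with $\ell_{Q'}\le\ell$ and $x\in B_{Q'}$. Let $g\ge0$ be supported in $B_Q$, with Hardy–Littlewood maximal function $\mathcal Mg$. Then $\int_{B_{Q'}}g\le C\Theta^2\int_{Q'}\mathcal Mg$, and hence

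$$\int g\,m_Q\le C\Theta^2\int_{B(x_Q,7\Theta\ell)}\mathcal Mg\le C\Theta^3\ell\,\|g\|_{L^2}.$$

So $\|m_Q\|_{L^2(B_Q)}\le C\Theta^3\ell$. By (4.3) and the Cauchy–Schwarz inequality, the required bound holds for

$$\mu_Q(\psi)=\int_{Q^*}|\nabla^2\psi|^2+\int_{B_Q}m_Q^{-2}\,|\nabla^2\psi|^2.$$

Fix $x$ and order the cells with $x\in B_Q$ by increasing size. The $i$th has $m_Q(x)\ge i$. Therefore $\sum_Q\mu_Q\le CE$. □

### 4.3. Tails

Let $p$ be the least integer with $2^{-p}\le\kappa/200$, and let $t=(24\cdot2^p)^2$. A *short chain from $Q$* is a chain of distinct cells that starts at $Q$, lies in $B(x_Q,12\ell_Q)$, and has all sides between $2^{-p}\ell_Q$ and $4\ell_Q$. It has at most $t$ cells.

**LEMMA 4.3.** *If $\ell_Q\ge2^{p-J}$, then short chains lead from $Q$ to two cells of side $2^{-p}\ell_Q$ whose centers are at distance at least $\kappa\ell_Q/4$. From every other cell a short chain leads to a void cell.*

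*Proof.* Write $\ell=\ell_Q$, and let $y\in K$ be nearest to $x_Q$. By (4.1), a cell meeting $B(y,4\ell)$ has side at most $4\ell$ and lies in $B(x_Q,12\ell)$. The cells meeting the segment $[x_Q,y]$ contain a chain from $Q$ to a void cell. This proves the second statement.

For the first, stop this chain at its first cell of side $2^{-p}\ell$. On the segment we have $d(z)=|z-y|$, so that cell contains a point within $4\cdot2^{-p}\ell$ of $y$.

Next choose $y'\in K$ with $\kappa\ell\le|y-y'|\le\ell$. The set

$$\{z\in\overline D:\kappa\ell/2\le|z-y|\le4\ell\}$$

contains $x_Q$ and $y'$. It is connected, because it is a union of horizontal and vertical slabs of a rectangle, with at least one of each kind. The cells meeting it give a second chain to a void cell, which we stop in the same way. The two final centers are at distance at least $\kappa\ell/2-5\cdot2^{-p}\ell\ge\kappa\ell/4$. □

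Fix these chains, and call the two final cells the *successors* of $Q$. Iteration gives $2^i$ *descendants of order $i$* whenever $\ell_Q\ge2^{ip-J}$. All descendants and their chains lie in $B(x_Q,24\ell_Q)$. The corresponding squares of the two successors are disjoint, so the descendants of a given order are distinct.

A *tail* from a cell is the union of the chains met by passing to a successor as long as possible, and then to a void cell. Fix a point $z_\alpha$ in each $K_\alpha$. A cell $Q$ is *clear* if $B(x_Q,20t\ell_Q)$ contains no $z_\alpha$.

Let $s$ be a large integer. A cell with $\ell_Q\ge2^{sp-J}$ is *regular* if at least half of its descendants of order $s$ are clear, and *irregular* otherwise. For regular $Q$, choose one of these clear descendants uniformly at random, and follow a tail from it by tossing a fair coin at every step. Call this tail $\tau_Q$. The choices for different $Q$ are independent.

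**LEMMA 4.4.** *There are $s_0$ and $\Theta_0$, depending only on $\kappa$, such that the following hold for $s\ge s_0$.*

*(i) At most $Cs2^{-s}M$ cells are irregular.*

*(ii) For every cell $Q'$, $\ \sum_Q\mathbb P(Q'\in\tau_Q)\le C2^{-s}$.*

*(iii) Let $F$ consist of the void cells and of any tails from clear cells. Then $F$ splits into connected families $F_1,\dots,F_M$, where $F_\alpha$ contains the void cells of $K_\alpha$, and $K_\alpha$ is $\Theta_0$-close to each cell of $F_\alpha$.*

*Proof.* (i) Call a half-open dyadic square *occupied* if it contains some $z_\alpha$. Let $n_g$ count the occupied squares of side $2^{-g}$. The *excess* of such a square is the number of its occupied subsquares of side $2^{-g-sp}$, minus one. Since $n_g$ is nondecreasing and at most $M$, the sum of all excesses is

$$\sum_g(n_{g+sp}-n_g)\le spM.$$

An irregular cell $Q$ has at least $2^{s-1}$ distinct descendants of order $s$ that are not clear. So $B(x_Q,C\ell_Q)$ contains at least $2^s/C$ occupied squares of side $2^{-sp}\ell_Q$. For large $s$, some square of side $\ell_Q$ within distance $C\ell_Q$ of $Q$ therefore has excess at least $2^s/C$. Each square serves at most $C$ cells, and (i) follows.

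(ii) Suppose that $Q'$ lies on the chain of $\tau_Q$ issuing from a descendant $Q_1$ of order $i\ge s$. Given $Q'$, there are at most $C$ possibilities for $Q_1$. Given $Q_1$ and $i$, there are at most $C$ possibilities for $Q$. The probability that this descendant is selected is at most $2^{1-i}$. Sum over $i\ge s$.

(iii) Define the length of a chain as the sum of its sides. Let each solid cell of $F$ point to the next cell of a shortest chain in $F$ from it to a void cell. The pointers lead to a void cell of some $K_\alpha$. This defines the connected families $F_\alpha$. Void cells are $1$-close to their own component.

Let $Q'$ lie on a tail from a clear cell $Q_0$, in the chain issuing from $Q_1$. The rest of the tail has length at most $8t\ell_{Q_1}$. Hence the component assigned to $Q'$ satisfies

$$\operatorname{dist}(Q',K_\alpha)\le9t\ell_{Q_1}\le9t2^p\ell_{Q'}.$$

It therefore meets $B(x_{Q_0},10t\ell_{Q_0})$, while $z_\alpha\notin B(x_{Q_0},20t\ell_{Q_0})$. So its diameter is at least $10t\ell_{Q_0}\ge\ell_{Q'}$. Take $\Theta_0=9t2^p$. □

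Let $\mathcal X$ be a set of cells containing the irregular ones. Let $F$ consist of the void cells and of one outcome of $\tau_Q$ for each regular $Q\notin\mathcal X$. Every cell outside $\mathcal X$ is then at most $T=(s+1)t$ steps from $F$.

Let each cell that lies outside $F$, but at most $T$ steps from it, point to a neighbor nearer to $F$. This enlarges each $F_\alpha$ to a connected *region* $R_\alpha$. Each remaining cell forms a region by itself. There are at most $M+|\mathcal X|$ regions. Since sides change by a factor of at most two at each step,

$$K_\alpha\text{ is }(\Theta_0+2)2^T\text{-close to every cell of }R_\alpha.\tag{4.4}$$

### 4.4. Proof of Theorem 3.2(b)

We use Lemma 4.1 with $\varepsilon=1$. By Lemma 4.4(i), some $s\le C+2\log_2M$ leaves no irregular cells. Take $\mathcal X=\emptyset$. The regions are then $R_1,\dots,R_M$, and the constant in (4.4) is $\Theta\le CM^{2t}$.

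For $b\in\mathbb A^M$, put $b_Q=b_\alpha$ when $Q\in R_\alpha$, and let

$$\mathcal N(b)=\sum_{Q,Q'\text{ neighbors}}\ \ell_Q^{-2}\sum_{x\in P_Q}(b_Q-b_{Q'})(x)^2,$$

where $P_Q$ consists of $x_Q$, $x_Q+(\ell_Q/4,0)$, and $x_Q+(0,\ell_Q/4)$. The term of the pair $Q,Q'$ is comparable to $\|b_Q-b_{Q'}\|_Q^2$.

The function $\sum_Q\varphi_Qb_Q$ is admissible, with $a_\alpha=b_\alpha$. Apply the local form of (4.2) in each cell $Q$, with $\psi=b_Q$. Since cells with a common point form a connected family, this gives

$$E\Big(\sum_Q\varphi_Qb_Q\Big)\le C\mathcal N(b).$$

Conversely, let $\psi\in\mathcal V_K$ and $b_\alpha=a_\alpha(\psi)$. For neighbors, $Q^*\cap Q'^*$ contains a square of comparable size. So

$$\|b_Q-b_{Q'}\|_Q\le C\big(\|\psi-b_Q\|_Q+\|\psi-b_{Q'}\|_{Q'}\big),$$

and Lemma 4.2 yields $\mathcal N(b)\le C\Theta^{18}E(\psi)$.

The adjacency graph of the regions is connected and plane, with its $i$th vertex in $S_i$ for $i\le n$. It has at most $3M$ edges. The part of $\mathcal N$ belonging to an edge $\alpha\beta$ is a positive combination of squared point values of $b_\alpha-b_\beta$. Quadratic forms on $\mathbb A$ form a space of dimension six, so by Carathéodory's theorem six points suffice.

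Thus $\mathcal N$ is the energy in (2.4) of a linkage with $M-n\le N$ loops and at most $18M$ hinges. Multiplying its stiffnesses by a constant completes the proof. □

### 4.5. Proof of Theorem 3.2(a)

We need the following theorem. It was proved for rank one in [17]. The extension to arbitrary rank is due to Cohen, Brändén [7], and Bownik; see [6, Theorem 1.1].

> If $Z_1,\dots,Z_k$ are independent positive semidefinite random matrices with finitely many values, $\sum_i\mathbb EZ_i\le I$, and $\mathbb E\operatorname{tr}Z_i\le1$ for all $i$, then $\sum_iZ_i\le4I$ with positive probability.

Let $\mathcal W$ be the space of minimizers in (2.2), modulo $\mathbb A$, with the norm $E^{1/2}$. Its dimension is $3n-3$. Fix $\delta>0$.

*Step 1. Local spaces.* Let $Q$ be solid. Every minimizer $\psi$ is $E$-orthogonal to all $\chi\in H^2(D)$ supported in the interior of $2Q$. For any function on $2Q\cap D$ with this property, the test function $\zeta^4\psi$, with a cutoff $\zeta$, gives Caccioppoli's inequality

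$$\int_{Q^*}|\nabla^2\psi|^2\le C\int_{2Q\cap D}\big(\ell_Q^{-2}|\nabla\psi|^2+\ell_Q^{-4}\psi^2\big).$$

By Rellich's theorem, the restriction of such functions from $H^2(2Q\cap D)$ to $H^2(Q^*)$ is compact. Up to similarity there are finitely many configurations. So there is a space $W_Q$, with $\mathbb A\subset W_Q\subset H^2(Q^*)$ and $\dim W_Q\le k(\delta)$, such that every minimizer satisfies

$$\min_{w\in W_Q}\|\psi-w\|_Q^2\le\delta\int_{2Q\cap D}|\nabla^2\psi|^2.\tag{4.5}$$

By (4.1), the squares $2Q$ of the solid cells have bounded overlap.

*Step 2. Void cells.* By (4.3) with $\Theta=1$,

$$\sum_\alpha\ \sum_{Q\text{ void cell of }K_\alpha}\|\psi-a_\alpha\|_Q^2\le C\int_{\{d\le5\cdot2^{-J}\}}|\nabla^2\psi|^2.$$

The Hessian vanishes almost everywhere on $K$, and $\mathcal W$ has finite dimension. We can therefore fix $J$ so that the right side is at most $\delta E(\psi)$ on $\mathcal W$. No constant depends on $J$.

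*Step 3. Choice of the tails.* Use Lemma 4.2 with $\Theta=\Theta_0$. For regular $Q$, let $Z_Q$ be the random form $\sum_{Q'\in\tau_Q}\mu_{Q'}$ on $\mathcal W$. By Lemma 4.4(ii),

$$\sum_Q\mathbb EZ_Q\le C2^{-s}I\le\delta I$$

for a suitable $s$, which does not depend on the design. Taking traces shows that at most $3n$ cells have $\mathbb E\operatorname{tr}Z_Q>\delta$. Let $\mathcal X$ consist of these cells and the irregular ones.

Apply the quoted theorem to the forms $Z_Q/\delta$ of the other regular cells. We obtain tails whose cells satisfy $\sum\mu_{Q'}\le4\delta E$ on $\mathcal W$. Form $F$ and the regions from these tails. The number of regions is $M'\le CM$.

*Step 4. A Galerkin space.* Consider the functions

$$\tilde\psi=\sum_\alpha\sum_{Q\in F_\alpha}\varphi_Q\,b_\alpha+\sum_{Q\notin F}\varphi_Q\,w_Q,\qquad b_\alpha\in\mathbb A,\quad w_Q\in W_Q.\tag{4.6}$$

They belong to $\mathcal V_K$, and $a_\alpha(\tilde\psi)=b_\alpha$. Let $\tilde{\mathcal C}$ be the compliance obtained by restricting (2.2) to them.

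Given a minimizer $\psi$, take $b_\alpha=a_\alpha(\psi)$ and take $w_Q$ from (4.5). By (4.2), Steps 1–3, and Lemma 4.4(iii), we have $E(\psi-\tilde\psi)\le C\delta E(\psi)$. The two functions have the same load, so $E(\tilde\psi)=E(\psi)+E(\psi-\tilde\psi)$. Hence

$$\mathcal C_K\le\tilde{\mathcal C}\le(1+C\delta)\,\mathcal C_K.\tag{4.7}$$

The number of unknowns in (4.6) is still uncontrolled.

*Step 5. Condensation.* Let $\mathcal G$ be the plane graph formed by the corners and sides of the cells. Its degrees are at most four, and neighboring cells share exactly one edge.

For $x\in D$, the cells with $x\in Q^*$ touch pairwise, so they contain a common vertex of $\mathcal G$. Assign $x$ to one such vertex. This writes $E(\tilde\psi)$ as a sum of nonnegative invariant forms, one for each vertex, involving only the unknowns of the cells at that vertex.

Take a spanning tree of each $F_\alpha$, and add the pointers from the cells of $R_\alpha\setminus F_\alpha$. This is a forest on the cells whose trees are the regions. Delete from $\mathcal G$ the edges crossed by the forest. The remaining graph $\mathcal G'$ is connected and has $M'$ bounded faces. A spanning tree $\mathcal S$ of $\mathcal G'$ therefore omits $M'$ of its edges.

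Mark the ends of the omitted edges, and the ends of one edge $g_i\subset S_i$ for each gap. Then mark the branch vertices of the smallest subtree of $\mathcal S$ containing these vertices. A *group* is a marked vertex, or a component of $\mathcal S$ with the marked vertices removed. There are at most $20(M'+n)$ groups. At most four edges of $\mathcal G'$ leave a marked vertex. At most two leave any other group, since three would produce an unmarked branch vertex.

We claim that a group shares at most $8(T+1)$ unknowns with the other groups. Call a cell *mixed* if it has vertices both inside and outside the group. Each shared unknown belongs to a mixed cell; for $b_\alpha$ this follows from the connectedness of $F_\alpha$.

The boundary of every cell contains an even number of edges of $\mathcal G$ that leave the group, and for a mixed cell this number is positive. At most four such edges belong to $\mathcal G'$, and they border at most eight cells. The others are crossed by edges of the forest. By parity, these form a subforest whose leaves are among the eight cells. So every mixed cell is one of the eight or lies on a forest path between two of them. Such paths consist of cells of at most eight families $F_\alpha$ and of at most $8T$ other cells. This proves the claim.

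Add the forms within each group, and minimize over the unknowns that it does not share. The terminals $b_1,\dots,b_n$ survive, because the ends of $g_i$ are different groups. We are left with at most $CM$ invariant forms in at most $8(T+1)$ unknowns each. Their compliance is $\tilde{\mathcal C}$.

*Step 6. The drawing.* Join the center of each cell to the vertices on its boundary. Draw the tree of $F_\alpha$ from center to center across deleted edges, and lead terminal $i$ out of $D$ across $g_i$. Now contract these trees and the subtrees of $\mathcal S$ spanning the groups. No crossings occur, and the terminals lie on the outer face in the correct order. Discard the eliminated unknowns and repeated edges. What remains is a plane drawing of the incidence graph.

A surviving unknown $w_Q$ meets at most eight groups. Let $\omega_1,\dots,\omega_k$ span $W_Q$, and substitute

$$w_Q=\beta_0+\sum_{i=1}^k(\beta_i-\beta_0)(0)\,\omega_i,\qquad\beta_0,\dots,\beta_k\in\mathbb A.$$

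This preserves invariance and creates a bounded number of crossings near the vertex $w_Q$. So $\tilde{\mathcal C}$ is the compliance of a network with forms in boundedly many variables, and with at most $C_\delta M$ edges and crossings.

Since $\tilde{\mathcal C}$ is positive definite, Lemma 2.3 and a rescaling of the stiffnesses give a linkage with at most $C_\delta M$ hinges and $\tilde{\mathcal C}\le\mathcal C_H\le(1+\delta)\tilde{\mathcal C}$. Combine this with (4.7) and Lemma 4.1, choosing first the accuracy in that lemma and then $\delta$. □

## 5. The number of holes

### 5.1. Proof of Theorem 3.3(a)

Theorem 3.2 holds for every Young modulus, by scaling. Take its linkage for $\varepsilon=\eta/2$, with $L\le C_\varepsilon(N+n)$ hinges. Then $\mathcal R_K\le\mathcal R_H\le(1+\varepsilon)\mathcal R_K$. By (3.2), all efficiencies of $H$ are at least $\eta/2$.

Add to $H$ the $n$ boundary arcs between consecutive terminals. Put a new vertex in each bounded face and join it to all corners of that face. The new edges carry no hinge energy. We obtain a triangulation of $\overline D$ with $2L+n$ triangles. Let $H^*$ be its dual graph, with a vertex for each triangle and a leaf for each port.

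Color the vertices of $H^*$ red and blue, and suppose that $k$ edges have ends of different colors. Let $P$ be the set of ends of the $k$ corresponding edges of the triangulation. Around a vertex outside $P$, all triangles and ports have one color, which we give to that vertex. No red vertex is adjacent to a blue one.

We claim that $\mathcal R_H(x,y)$, for loads $x$ on red ports and $y$ on blue ports, has rank at most $6k$. Put $(\partial b)_i=b_i-b_{i-1}$. Then $\mathcal R_H(x)$ is the minimum over $b$ of the hinge energy plus $c(x-\partial b)$. Add $\tau|b|^2$, with $\tau>0$, so that the minimizer $b(x)$ is unique. Its equations couple only adjacent vertices, and have no source at blue vertices. If $b(x)$ vanishes on $P$, it therefore vanishes at all blue vertices. In that case the bilinear form, which equals $c(x-\partial b(x),y)$, is zero. So the rank is at most $3|P|\le6k$, and this persists as $\tau\to0$.

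Suppose that $l$ channels have ports of different colors. For these, let $x^j$ be the red and $y^j$ the blue member of $\{f^j,e^j\}$. The $2l$ loads are orthonormal for $c$. As in (3.2), the matrix $\big(2\mathcal R_H(x^i,y^j)\big)$ has norm at most one. Its trace is thus at most its rank, and

$$l\eta/2\le6k.\tag{5.1}$$

The Okamura–Seymour theorem [20] concerns a plane graph with edge capacities and with demands between vertices of the outer face. It states that the demands can be routed simultaneously by fractional flows if no cut separates more demand than its capacity.

Give each edge of $H^*$ the capacity $12/\eta$, and each channel a unit demand. By (5.1) the theorem applies. So each channel has a random simple path between its ports, and the expected number of paths through any triangle is at most $18/\eta$. Choose the paths independently. Those of two crossing channels must meet in a triangle. Taking expectations gives

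$$X\le(18/\eta)^2(2L+n).\tag{5.2}$$

Since $L\le C_\varepsilon(N+n)$, the assertion follows. □

### 5.2. Proof of Theorem 3.3(b)

Since $0\le\mathcal R_K\le c$, the efficiencies depend continuously on $e^j$, uniformly in the design and the modulus. We may therefore assume that, as elements of $\mathbb A$, no two $e^j$ are proportional and $e^j$ is not proportional to $f^j$.

Place a node on each port, and join consecutive nodes by edges running just inside $\partial D$, labeled $0$. Join the ports of each channel by a curve, so that there are exactly $X$ simple crossings, and make these crossings nodes. Near input $j$, insert a node on the curve and join it to the node of the adjacent clamped port. Label this branch $f^j-e^j$. Label the piece of the curve at the input $f^j$, and its other pieces $e^j$. The result is a connected plane graph with $2X+3m+n$ edges.

Attach a variable to each face in $D$, the faces along the gaps being the terminals. For an edge with label $a$ between faces with variables $b,b'$, take the form $\tau\operatorname{dist}(b-b',\mathbb Ra)^2$. This is a network without crossings. Denote its compliance by $\mathcal C^\tau$.

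All forms vanish exactly when each jump $b-b'$ is a multiple of the label. The jumps around an interior node add up to zero. By the independence of the labels, this means that one multiple is common to all edges of a channel. So the kernel $W$ of $\mathcal C^\tau$ is spanned by the loads equal to $f^j$ at input $j$, to $-e^j$ at output $j$, and to $e^j-f^j$ at the clamped port.

As $\tau\to\infty$, the assembled compliance (3.1) tends to $\min_{w\in W}c(f-w)$. This is $0$ at $v_-^j$. It is $1$ at $v_+^j$, which is $c$-orthogonal to $W$. Hence all efficiencies tend to $1$.

Fix a large $\tau$. The form $\mathcal C^\tau+c$ is positive definite on $\mathbb F$, so (3.1) depends continuously on the compliance near $\mathcal C^\tau$. Approximate $\mathcal C^\tau$ by a linkage with at most $C(X+n)$ hinges, using Lemma 2.3 with $k=2$. It has no more loops than hinges. Theorem 2.2 now provides the design. □

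## 6. Examples

### 6.1. Example 1: Permuting the outputs

Take $n=3m$ ports and gaps of equal length. Going around $\partial D$, place inputs $1,\dots,m$, each followed by a clamped port, and then outputs $1,\dots,m$. All channels cross. For fixed $\eta$, large $m$, and a sufficiently stiff metal, the answer to Problem 3.1 is thus of order $m^2$. If the outputs are placed in the order $m,\dots,1$, then $O(m)$ holes suffice.

Take $\eta=1/2$ in the first arrangement. By (5.2), a linkage that reproduces such a design within the factor $5/4$ needs on the order of $m^2$ hinges. So the linear growth in Theorem 3.2(a) cannot be improved in general.

### 6.2. Example 2: Ideal mechanisms

An ideal mechanism resists a subspace $W\subset\mathbb F$ of loads and yields to all others. Fix a Euclidean norm on $\mathbb F$. A class of designs or linkages *realizes* $W$ if, for every $R>0$, some positive multiple $\mathcal C$ of the compliance of one of its members satisfies

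$$\mathcal C(f)\le R^{-1}|f|^2\ \text{ on }W,\qquad\mathcal C(f)\ge R\operatorname{dist}(f,W)^2\ \text{ on }\mathbb F.\tag{6.1}$$

**COROLLARY 6.1.** *Designs with at most $N$ holes realize exactly the same subspaces as linkages with at most $N$ loops. Let $d_n=3(n-1)$. Every subspace is realized with $d_n^2$ holes, and almost every subspace of dimension $l$ requires at least $l(d_n-l)/18-n$ holes.*

*Proof.* The distortion in Theorem 3.2(b) does not depend on $R$, which gives one inclusion. For the other, make the compliance of the linkage positive definite by adding parallel edges of small weight, and use Theorem 2.2. The upper bound then follows from Lemma 2.3.

After parallel edges are merged, a linkage with at most $N$ loops has one of finitely many graphs. Each has at most $3(N+n)$ edges, and each edge carries a quadratic form on $\mathbb A$. So the operators $(I+\mathcal C_H)^{-1}$ lie in a semialgebraic set of dimension at most $18(N+n)$. As $R\to\infty$ in (6.1), $(I+\mathcal C)^{-1}$ tends to the orthogonal projection onto $W$. Taking the closure preserves the dimension of a semialgebraic set, while the projections of rank $l$ form a manifold of dimension $l(d_n-l)$. □

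### 6.3. Example 3: A linear guide

Let $n=2$ and $N=0$. A linkage without loops has $\mathcal C_H(f)=\sum_hk_h^{-1}f_1(p_h)^2$. So Theorem 3.2(b) gives, for every design without holes,

$$\mathcal C_K(f)\le C\max_{\overline D}|f_1|^2\;\mathcal C_K\big((1,-1)\big),$$

where $(1,-1)$ is the pair of opposite unit couples. No such body, however it is folded, can be arbitrarily stiffer in rotation than in translation. With one hole this is possible, by Corollary 6.1 applied to the parallelogram linkage.

## 7. Conclusions

Seen through $n$ rigid ports, a planar linearly elastic body with $N$ holes is, to any fixed relative accuracy, a linkage with $O(N+n)$ hinges. This turns statements about all shapes into statements about finite plane graphs. In particular, the crossings of the channels give a lower bound on the number of holes that any design method must create.

The constants obtained here are large, and we have not tried to optimize them. The converse, Theorem 2.2, holds up to a scalar factor, so the results do not identify the best design with $N$ holes for a prescribed modulus. Flexible ports and finite displacements remain to be treated.

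## Appendix A. Proof of Theorem 2.2

Parallel to each edge, add three edges of small weight with noncollinear pivots. The energy in (2.4) becomes positive definite in the nonterminal variables, so $\mathcal C_H$ depends continuously on the pivots. We can then make the pivots distinct. These changes keep the loops and alter $\mathcal C_H$ arbitrarily little. By a diagonal argument, it suffices to treat the modified linkage. Draw its edges as polygonal arcs, each passing straight through its pivot.

*The model hinge.* Let $\gamma(R)$ be the infimum of the energy, in the Euclidean disc of radius $R>1$, of smooth functions equal to $1$ near the slit $\{x_2=0,\ x_1\ge1\}$ and to $0$ near the slit $\{x_2=0,\ x_1\le-1\}$. Fix one such function $\chi_0$ on $\mathbb R^2$ that is homogeneous of degree zero outside the unit disc. Its energy is finite. So $\gamma(R)$ increases to a limit $\gamma\in(0,\infty)$.

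Let $\chi$ be almost minimal for $R=2^j$. On one of the dyadic annuli between the radii $2^{j/2}$ and $2^j$, both $\chi$ and $\chi_0$ have energy $O(1/j)$. Their difference vanishes near the slits, so Poincaré's inequality lets us pass from $\chi$ to $\chi_0$ across this annulus at the cost $O(1/j)$. Hence there are competitors $\chi_1$ on $\mathbb R^2$, equal to $\chi_0$ for large $|x|$, with energy arbitrarily close to $\gamma$.

*The design.* Put $t_h=(\lambda\gamma k_h)^{1/2}$. Let $K^\lambda$ be the union of the gaps and of $H$, with an open segment of length $2t_h$ centered at $p_h$ removed from each edge. Its components correspond to the vertices of $H$, so it has $N$ holes. Near $p_h$, use coordinates centered at $p_h$ and directed along the edge $h=vw$. Write $b_w-b_v=m_h+g_h\cdot x$.

*Upper bound.* Let $b$ be optimal in (2.4). In a fixed disc about each pivot, take

$$\psi=b_v+(m_h+g_h\cdot x)\,\chi_1(x/t_h).$$

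Near the boundary of the disc this does not depend on small $\lambda$, so a fixed function completes it to an admissible $\psi$. The term with $g_h$ has energy $O(\log(1/t_h))$. The term with $m_h$ has $m_h^2/t_h^2$ times the energy of $\chi_1$, at most. Therefore $\limsup\lambda\,\mathcal C_{K^\lambda}(f)\le\mathcal C_H(f)$.

*Lower bound.* Let $\psi$ be admissible for $K^\lambda$, with load $f$, values $b_v$, and $\lambda E(\psi)$ bounded. On every circle about $p_h$ with radius between $t_h$ and a fixed constant, $\nabla\psi$ takes two values that differ by $g_h$. Integration over these circles gives $|g_h|^2\log(1/t_h)\le CE(\psi)$, so $\lambda|g_h|^2\to0$.

In the disc of radius $Rt_h$, subtract $b_v+(g_h\cdot x)\chi_0(x/t_h)$ from $\psi$. The subtracted function has energy at most $C_R|g_h|^2=o(1/\lambda)$. The difference equals $0$ and $m_h$ near the two slits, so its energy is at least $\gamma(R)m_h^2/t_h^2$. Summing over the hinges,

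$$\lambda E(\psi)\ge\frac{\gamma(R)}\gamma\sum_h\frac{m_h^2}{k_h}-o(1)\ge\frac{\gamma(R)}\gamma\,\mathcal C_H(f)-o(1).$$

Let $\lambda\to0$ and then $R\to\infty$. □

Admissible functions are affine in a neighborhood of the void. So the slits of $K^\lambda$ can be given a small positive width without affecting the limit.

## REFERENCES

[1] J. Alber, M. R. Fellows, and R. Niedermeier, *Polynomial-time data reduction for dominating set*, J. ACM, 51 (2004), pp. 363–384.

[2] R. Amigo, S. M. Giusti, A. A. Novotny, E. C. N. Silva, and J. Sokołowski, *Optimum design of flextensional piezoelectric actuators into two spatial dimensions*, SIAM J. Control Optim., 54 (2016), DOI 10.1137/151004860.

[3] I. Babuška and R. Lipton, *Optimal local approximation spaces for generalized finite element methods with application to multiscale problems*, Multiscale Model. Simul., 9 (2011), pp. 373–406.

[4] P. Bogdan, *On fourteen problems in the theory of composites*, arXiv:2611.29402, 2026.

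[5] L. Borcea and G. C. Papanicolaou, *Network approximation for transport properties of high contrast materials*, SIAM J. Appl. Math., 58 (1998), pp. 501–539.

[6] M. Bownik, *Selector form of Weaver's conjecture and frame sparsification*, arXiv:2405.18235.

[7] P. Brändén, *Hyperbolic polynomials and the Kadison–Singer problem*, arXiv:1809.03255, 2018.

[8] M. Camar-Eddine and P. Seppecher, *Determination of the closure of the set of elasticity functionals*, Arch. Ration. Mech. Anal., 170 (2003), pp. 211–245.

[9] R. C. Carbonari, E. C. N. Silva, and G. H. Paulino, *Multi-actuated functionally graded piezoelectric micro-tools design: A multiphysics topology optimization approach*, Internat. J. Numer. Methods Engrg., 77 (2009), pp. 301–336.

[10] A. Chambolle, *A density result in two-dimensional linearized elasticity, and applications*, Arch. Ration. Mech. Anal., 167 (2003), pp. 211–233.

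[11] H.-C. Chang, R. Krauthgamer, and Z. Tan, *Almost-linear ε-emulators for planar graphs*, in Proceedings of the 54th ACM Symposium on Theory of Computing, 2022.

[12] E. B. Curtis, D. Ingerman, and J. A. Morrow, *Circular planar graphs and resistor networks*, Linear Algebra Appl., 283 (1998), pp. 115–150.

[13] F. Guevara Vasquez, G. W. Milton, and D. Onofrei, *Complete characterization and synthesis of the response function of elastodynamic networks*, J. Elasticity, 102 (2011), pp. 31–54.

[14] P. Hajłasz, *Pointwise Hardy inequalities*, Proc. Amer. Math. Soc., 127 (1999), pp. 417–423.

[15] L. L. Howell, *Compliant Mechanisms*, Wiley, New York, 2001.

[16] R. J. Lipton and R. E. Tarjan, *Applications of a planar separator theorem*, SIAM J. Comput., 9 (1980), pp. 615–627.

[17] A. W. Marcus, D. A. Spielman, and N. Srivastava, *Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem*, Ann. of Math. (2), 182 (2015), pp. 327–350.

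[18] G. W. Milton, M. Briane, and D. Harutyunyan, *On the possible effective elasticity tensors of 2-dimensional and 3-dimensional printed materials*, Math. Mech. Complex Syst., 5 (2017), pp. 41–94.

[19] G. W. Milton and P. Seppecher, *Realizable response matrices of multi-terminal electrical, acoustic and elastodynamic networks at a given frequency*, Proc. R. Soc. A, 464 (2008), pp. 967–986.

[20] H. Okamura and P. D. Seymour, *Multicommodity flows in planar graphs*, J. Combin. Theory Ser. B, 31 (1981), pp. 75–81.

[21] T. A. Poulsen, *A simple scheme to prevent checkerboard patterns and one-node connected hinges in topology optimization*, Struct. Multidisc. Optim., 24 (2002), pp. 396–399.

[22] J. Sokołowski and A. Żochowski, *On the topological derivative in shape optimization*, SIAM J. Control Optim., 37 (1999), pp. 1251–1272.

[23] J. J. Moreau, *Duality characterization of strain tensor distributions in an arbitrary open set*, J. Math. Anal. Appl., 72 (1979), pp. 760–770.
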